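# What Class Labels Buy in the Wild: The Exact Limit of Tractable OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detectors can be trained on labeled in-distribution data and unlabeled wild data by solving a constrained optimization problem. The guarantee for this approach assumes that a non-convex program is solved globally. We determine what can be guaranteed in polynomial time, for heads on fixed features with arbitrary distributions. For every finite joint law of logits and labels, the best achievable miss rate equals the value of an explicit linear program. One algorithm attains this value from wild data without knowing the mixture ratio. Any improvement is NP-hard, even with any constant number of logits and arbitrary post-processing. The same algorithm is therefore optimal for every choice of Lipschitz losses. We also prove a sharp computational form of the conjecture that classification regularizes OOD detection. If a head with cross-entropy $\tau$ separates the outliers by an energy gap $g\ge\tau$, the best polynomial-time detection rate at false-alarm level $\alpha$ is exactly $\min\{1,\alpha g/\tau\}$. Under the Learning with Errors assumption, this limit holds for every architecture.

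## 1. Introduction

A deployed classifier sees a mixture of in-distribution (ID) and OOD inputs. Katz-Samuels, Nakhleh, Nowak and Li (2022) proposed to train an OOD detector on this mixture. Their method, WOODS, flags as much wild data as possible, subject to one constraint on false alarms and another on the classification loss. They proved that a global solution of the empirical program nearly solves the program defined by clean outliers.

Two questions remain. First, the program is non-convex, and it is unclear how much of its value an efficient algorithm can obtain, or whether other losses would do better. Second, those authors conjecture that requiring good classification regularizes the OOD task, but their bound shows no benefit from the class labels.

> We answer both questions for heads on fixed features. An efficient learner can be forced to confuse a piece of the OOD distribution with a piece of a *single class* whenever their logits have the same low-order moments. This is the only obstruction. Labels help because they rule out confusion with mixtures of different classes.

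Our key contributions are as follows.

- We give an exact formula for the best miss rate achievable in polynomial time (Theorem 3.1). There are three regimes, set by how tightly the logits are controlled. The optimal detector is a coin flip, a maximum of class-wise linear scores, or a maximum of class-wise quadratic scores.
- We give an algorithm that attains the formula from wild data (Proposition 3.2). It is optimal for every objective built from Lipschitz losses (Corollary 4.1).
- We determine the exact computational value of the classification constraint for the energy score (Theorem 4.3).

## 2. Problem Setup

**Labeled and Wild Data** An *instance* consists of a law $\mathbb P_{XY}$ of features and labels $y\in[K]$, with feature marginal $\mathbb P_{\rm in}$, and an outlier law $\mathbb P_{\rm out}$. Features lie in the unit ball of $\mathbb R^d$. We observe $n$ samples from $\mathbb P_{XY}$ and $m$ samples from
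$$\mathbb P_{\rm wild}=(1-\pi)\mathbb P_{\rm in}+\pi\mathbb P_{\rm out},$$
where $\pi\in(0,1]$ is unknown. A *head* is a linear map $W:\mathbb R^d\to\mathbb R^k$ of operator norm at most $B$, where $B\ge1$ is known.

**Detectors** A detector $u:\mathbb R^d\to[0,1]$ gives the probability of declaring an input OOD. Its errors are
$$\mathrm{FA}(u)=\mathbb E_{\rm in}u,\qquad \mathrm{Miss}(u)=\mathbb E_{\rm out}(1-u).$$
It is *$L$-narrow* if $u(x)=\psi(Ux)$ for a linear $U:\mathbb R^d\to\mathbb R^L$ and any measurable $\psi$. This covers every score computed from $L$ logits, and every network whose first layer has $L$ units. Logistic regression on a second head supplies a classifier, so we focus on the detector.

**Learners** Fix a rational $\alpha\in(0,1)$. A learner is *efficient* if it runs in time polynomial in $n,m,d,K,B$, and its output can be evaluated to any fixed accuracy in such time. Real inputs are accessed through their binary digits. A learner is $L$-narrow if its output always is, and *narrow* if this holds for some constant $L$.

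A learner *attains miss rate $\beta$* on a family of instances if, once $n$ and $m$ exceed a fixed polynomial in $d,K,B,1/\pi$, it achieves $\mathrm{FA}\le\alpha$ and $\mathrm{Miss}\le\beta$ with probability at least $2/3$. A biased coin attains $1-\alpha$.

**Templates** A guarantee usually assumes that some head has small losses. We allow a more detailed assumption, which describes the whole law of its logits. A *template* $\mathcal T$ is a pair of finitely supported laws, $\mathcal T_{\rm in}$ on $\mathbb R^k\times[K]$ and $\mathcal T_{\rm out}$ on $\mathbb R^k$, with rational points and masses.

An instance *$(p,\delta)$-realizes* $\mathcal T$ if some head $W$ satisfies
$$\mathbb E\|Wx-z\|^p\le\delta$$
under a label-preserving coupling of $(x,y)\sim\mathbb P_{XY}$ with $(z,y)\sim\mathcal T_{\rm in}$, and also under a coupling of $x\sim\mathbb P_{\rm out}$ with $z\sim\mathcal T_{\rm out}$.

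**Goal:** For every template, find the best miss rate that an efficient learner can attain on all instances realizing it.

## 3. Method: A Convex Relaxation That Cannot Be Improved

We first state the relaxation and its optimality (Section 3.1), and then solve it using wild data (Section 3.2).

### 3.1 Learning Objective

Give each class $j$ a polynomial score $f_j$ of degree at most $r$. An ID point should score high for its own class, and an outlier should score low for all classes. For a template, this gives the linear program
$$
\begin{aligned}
\beta_r(\mathcal T)=\min_{\deg f_j\le r}\ &\ \mathbb E_{z\sim\mathcal T_{\rm out}}\max\{0,f_1(z),\dots,f_K(z)\}\\
\text{s.t. }&\ \mathbb E_{(z,y)\sim\mathcal T_{\rm in}}(1-f_y(z))_+\le\alpha .
\end{aligned}\tag{1}
$$
Let $\mathrm{clip}$ denote projection onto $[0,1]$. The detector
$$u_f=1-\mathrm{clip}\big(\max\nolimits_j f_j\big)\tag{2}$$
has miss rate at most the objective and false-alarm rate at most $\alpha$. Note that $\beta_0=1-\alpha$.

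**Theorem 3.1.** *Fix a template $\mathcal T$ and $p,\epsilon>0$. Let $r=\min\{\lfloor p\rfloor,2\}$.*

1. *For some $\delta>0$, an efficient narrow learner attains miss rate $\beta_r(\mathcal T)+\epsilon$ on all instances that $(p,\delta)$-realize $\mathcal T$. For $r\ge1$ the learner is Algorithm 1.*
2. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no $\delta>0$ for which an efficient narrow learner attains $\beta_r(\mathcal T)-\epsilon$ on all such instances. This holds even with clean outliers, that is, $\pi=1$.*

For $1\le p<2$ the optimal detector is a max-logit score, the zero-temperature form of the energy score (Liu et al., 2020). For $p\ge2$ it has the shape of a class-conditional Mahalanobis score (Lee et al., 2018), with general quadratic forms. Higher moments give a narrow learner nothing further.

For example, let $K=k=1$. If ID data is uniform on $\{-1,1\}$ and outliers sit at $0$, then $\beta_1=1-\alpha$ and $\beta_2=0$. If ID data has masses $3/4,1/4$ at $-1,3$ and the outliers are its mirror image, then $\beta_2=1-\alpha$, although the supports are disjoint.

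The second example also shows that narrowness is needed in part 2 when $p\ge3$. There, Algorithm 1 run on all monomials of degree at most three succeeds.

### 3.2 Solving the Constrained Optimization

**Parametrization** Write
$$f_j(x)=w_j^\top(x,1)+x^\top(Q_j^+-Q_j^-)x,\qquad Q_j^\pm\succeq0,$$
with $Q_j^\pm=0$ when $r=1$. Let $\Theta$ be the set of parameters $\theta=(w_j,Q_j^+,Q_j^-)_j$ of Euclidean norm at most $\Lambda$, where $\Lambda\ge1$. For an integer $J\ge K$, define
$$\Omega_\theta(x)=\sqrt{2/J}\,\sum_jx^\top(Q_j^++Q_j^-)x,$$
$$\ell_{\rm out}(\theta;x)=\max\{0,f_1(x),\dots,f_K(x)\}+\Omega_\theta(x),$$
$$\ell_{\rm in}(\theta;x,y)=(1-f_y(x))_++\Omega_\theta(x).$$
Both losses are convex and 4-Lipschitz in $\theta$. We write $\nabla$ for a fixed choice of subgradient.

**Sketching** A *sketch* of $\theta$ replaces each form $x^\top Qx$ by $J^{-1}\sum_{l=1}^J(\xi_l^\top x)^2$, with independent $\xi_l\sim\mathcal N(0,Q)$, and then applies (2). The result is $K(2J+1)$-narrow. The term $\Omega_\theta$ pays for this step.

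**Our Algorithm** Let $N=\lfloor\min(n,m)/2\rfloor$ and $\epsilon_N=2\sqrt{\ln(10N/\alpha)/N}$.

---

**Algorithm 1** (inputs $r,\Lambda,J,\alpha$)

1. If $2\epsilon_N>\alpha$, return $u\equiv0$. Otherwise take disjoint training and validation sets of size $N$ from each sample. Start a list $\mathcal U$ with the constant detectors $0$ and $1$.
2. For each $\hat\pi\in\{1/N,\dots,1\}$ and each $\mu\in\{0,1/N,\dots,\lceil N/\alpha\rceil/N\}$:
   - Starting at $0$, make one pass of projected gradient descent on $\Theta$, with step size $\Lambda\alpha/(16\sqrt N)$ and directions
   $$\Delta_t=\nabla\ell_{\rm out}(\theta_t;\tilde x_t)-(1-\hat\pi)\nabla\ell_{\rm out}(\theta_t;x_t)+\mu\nabla\ell_{\rm in}(\theta_t;x_t,y_t).$$
   Here $\tilde x_t$ is wild and $(x_t,y_t)$ is labeled.
   - Add $N$ independent sketches of the average iterate to $\mathcal U$.
3. Return the mixture over $\mathcal U$ that flags the most wild validation data, subject to flagging at most an $\alpha-\epsilon_N$ fraction of the ID validation data.

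---

A vertex solution in step 3 mixes at most two detectors, so the output is $2K(2J+1)$-narrow.

**Proposition 3.2.** *Fix any instance and any $\theta\in\Theta$. Let $a=\mathbb E_{XY}\ell_{\rm in}(\theta)$ and $b=\mathbb E_{\rm out}\ell_{\rm out}(\theta)$. With probability at least $1-1/N$, the output of Algorithm 1 has $\mathrm{FA}\le\alpha$ and*
$$\mathrm{Miss}\le b+\frac{(a-\alpha)_+}{\alpha}+\frac{C\Lambda\epsilon_N}{\alpha\pi},$$
*where $C$ is a universal constant.*

All proofs are in the Appendix.

## 4. Loss Functions and the Classification Constraint

**Arbitrary Lipschitz Losses** An *objective* $\mathcal O$ is a finite list of requirements of the form
$$\mathbb E_{XY}\mathcal L(Wx,y)\le c\qquad\text{or}\qquad\mathbb E_{\rm out}\mathcal L(Wx)\le c.$$
Each loss is Lipschitz in the logits, scaled to have Lipschitz constant at most one, and need not be convex. A head satisfies $\mathcal O$ *with slack $\delta$* if each expectation is at most $c-\delta$. Let $\beta_{\mathcal O}$ be the supremum of $\beta_1(\mathcal T)$ over templates that satisfy $\mathcal O$ with positive slack, with $z$ in place of $Wx$.

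**Corollary 4.1.** *Fix an objective $\mathcal O$ that has such a template, and $\epsilon>0$. Consider the instances on which some head satisfies $\mathcal O$ with slack $\delta$. For every $\delta>0$, Algorithm 1 with $r=1$ attains miss rate $\beta_{\mathcal O}+\epsilon$. For all small enough $\delta>0$, no efficient narrow learner attains $\beta_{\mathcal O}-\epsilon$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The algorithm does not use the losses in $\mathcal O$.

**The Sigmoid Loss** Take $k=K$. Let $S(z)=\log\sum_je^{z_j}$ be the negative energy, and let $\mathrm{CE}(z,y)=S(z)-z_y$ be the cross-entropy. Up to a slope parameter, WOODS uses the loss $1/(1+e^{S})$ on ID data and $1/(1+e^{-S})$ on outliers.

**Corollary 4.2.** *Let $K=2$. For any positive bounds on these two sigmoid losses and on the cross-entropy, $\beta_{\mathcal O}=1-\alpha$.*

Thus a nearly perfect value of the sigmoid program guarantees an efficient narrow learner nothing. Rare outliers with extreme logits cost the sigmoid almost nothing, yet they can hide all the others.

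**The Classification Loss** Once such tails are controlled, the classification constraint decides the outcome. Call an instance *$(g,\tau,\delta)$-separable* if some head satisfies
$$\mathbb E_{\rm in}(g-S(Wx))_+\le\delta,\qquad\mathbb E_{\rm out}(S(Wx))_+\le\delta,\qquad\mathbb E_{XY}\mathrm{CE}(Wx,y)\le\tau.$$
When $\delta=0$, the energy separates ID from OOD data perfectly, with gap $g$.

**Theorem 4.3.** *Fix rationals $0<\tau\le g$ and $\epsilon>0$, and put $s=\min\{1,\alpha g/\tau\}$. On $(g,\tau,\delta)$-separable instances:*

1. *Algorithm 1 with $r=1$ attains miss rate $1-s+2\delta/(\alpha g)+\epsilon$.*
2. *For every $\delta>0$, no efficient narrow learner attains $1-s-\epsilon$, even when $K=2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
3. *Under the Learning with Errors (LWE) assumption, stated as Assumption C.1, no efficient learner of any architecture attains $1-s-\epsilon$, even when $\delta=0$. Here $K$ is part of the input.*

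When $\delta=0$, a perfect detector exists whatever $\tau$ is. Efficient learners detect nearly every outlier when $\tau\le\alpha g$, and fall to chance at $\tau=g$.

The labels themselves are necessary. For any $\tau,\delta>0$, an efficient narrow learner that ignores them cannot beat chance by a constant, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Appendix C).

## 5. Related Work

**OOD Detection with Wild Data** Blanchard et al. (2010) reduced novelty detection with contaminated data to Neyman–Pearson classification. Our validation step uses their reduction. Katz-Samuels et al. (2022) extended it to the sigmoid loss and added the classification constraint. Du et al. (2024a) analyze gradient filtering under distributional conditions, and Du et al. (2024b) study the effect of ID labels on spectral representations. These works do not characterize polynomial-time learning.

The subtraction in $\Delta_t$ is the unbiased risk estimate of positive-unlabeled learning (du Plessis et al., 2015). Assigning examples to facets to make polytope fitting convex appears in Kantchelian et al. (2014).

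**Surrogate Losses** Ben-David et al. (2012) showed that the hinge loss gives essentially the best margin guarantee among convex surrogates. Daniely et al. (2014) proved lower bounds for kernel and other generalized linear methods. Our lower bounds allow any training procedure, and they match the upper bound exactly on every template.

**Hardness of Learning** Agnostic learning of halfspaces by halfspaces is NP-hard (Guruswami and Raghavendra, 2009; Feldman et al., 2009). So is learning an intersection of two halfspaces by a function of constantly many halfspaces (Khot and Saket, 2011). These are the closest earlier results. Each shows that one particular promise is useless. Theorem 3.1 gives the value of every promise on the logit law, accounts for labels, and allows arbitrary functions of real-valued scores.

Turning a relaxation's gap instances into matching hardness follows Raghavendra (2008), who did so for constraint satisfaction under the Unique Games Conjecture. We take the subspace encoding from Guruswami et al. (2016) and Briët et al. (2017). Combining matched moments with an invariance argument follows Feldman et al. (2012). Part 3 of Theorem 4.3 adapts the idea of Klivans and Sherstov (2009) of expressing lattice decryption through quadratic features. Tiegel (2023) and Huang and Juba (2026) prove related cryptographic lower bounds for halfspaces.

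## 6. Conclusion

For heads on fixed features, one convex program gives the best guarantee available to any efficient narrow learner, and wild data suffices to solve it. For the energy score, the attainable detection rate is inversely proportional to the cross-entropy budget until it reaches one.

These are worst-case results. They establish a computational form of the regularization conjecture, and do not bound the capacity of a trainable backbone. It remains open whether Theorem 3.1 holds for unrestricted detectors when $1\le p<2$.

## References

- Ben-David, Loker, Srebro, Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.
- Blanchard, Lee, Scott. Semi-supervised novelty detection. JMLR, 2010.
- Briët, Regev, Saket. Tight hardness of the non-commutative Grothendieck problem. Theory of Computing, 2017.
- Daniely, Linial, Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.
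- Du, Fang, Diakonikolas, Li. How does unlabeled data provably help out-of-distribution detection? ICLR, 2024a.
- Du, Sun, Li. When and how does in-distribution label help out-of-distribution detection? ICML, 2024b.
- du Plessis, Niu, Sugiyama. Convex formulation for learning from positive and unlabeled data. ICML, 2015.
- Feldman, Gopalan, Khot, Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput., 2009.
- Feldman, Guruswami, Raghavendra, Wu. Agnostic learning of monomials by halfspaces is hard. SIAM J. Comput., 2012.
- Guruswami, Raghavendra. Hardness of learning halfspaces with noise. SIAM J. Comput., 2009.
- Guruswami, Raghavendra, Saket, Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms, 2016.
- Huang, Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.
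- Kantchelian, Tschantz, Huang, Bartlett, Joseph, Tygar. Large-margin convex polytope machine. NeurIPS, 2014.
- Katz-Samuels, Nakhleh, Nowak, Li. Training OOD detectors in their natural habitats. ICML, 2022.
- Khot, Saket. On the hardness of learning intersections of two halfspaces. JCSS, 2011.
- Klivans, Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- Lee, Lee, Lee, Shin. A simple unified framework for detecting out-of-distribution samples and adversarial attacks. NeurIPS, 2018.
- Liu, Wang, Owens, Li. Energy-based out-of-distribution detection. NeurIPS, 2020.
- Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.
- Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
- Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

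## Appendix A. Proof of Proposition 3.2

The claim is trivial if $2\epsilon_N>\alpha$, so assume otherwise.

**The candidates.** Fix a grid value with $|\hat\pi-\pi|\le1/N$. For each grid value $\mu\le2/\alpha$, define the convex function
$$F_\mu=\pi\,\mathbb E_{\rm out}\ell_{\rm out}+\mu\,\mathbb E_{XY}\ell_{\rm in}.$$
By the mixture identity, the conditional mean of $\Delta_t$ is a subgradient of $F_\mu$ at $\theta_t$ plus $(\hat\pi-\pi)\mathbb E_{\rm in}\nabla\ell_{\rm out}$. The extra term has norm at most $4/N$.

Since $\|\Delta_t\|\le16/\alpha$, the online gradient descent bound (Zinkevich, 2003) gives
$$\frac1N\sum_t\langle\Delta_t,\theta_t-\theta\rangle\le\frac{16\Lambda}{\alpha\sqrt N}.$$
Each summand is within $64\Lambda/\alpha$ of its conditional mean. By Azuma's inequality and convexity, the average iterate $\bar\theta$ satisfies
$$F_\mu(\bar\theta)\le\pi b+\mu a+O(\Lambda\epsilon_N/\alpha),$$
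except with probability $e^{-N\epsilon_N^2/2}=(10N/\alpha)^{-2}$.

A sketched form has mean $x^\top Qx$ and standard deviation $\sqrt{2/J}\,x^\top Qx$. The map (2) is 1-Lipschitz in each score. Hence a sketch $u$ of $\bar\theta$ satisfies, for each $x$ and $y$,
$$\mathbb E[1-u(x)]\le\ell_{\rm out}(\bar\theta;x),\qquad\mathbb E\,u(x)\le\ell_{\rm in}(\bar\theta;x,y).$$
By Hoeffding's inequality over the $N$ sketches, except with probability $e^{-2N\epsilon_N^2}$ one of them, $u_\mu$, has
$$\pi\,\mathrm{Miss}(u_\mu)+\mu\,\mathrm{FA}(u_\mu)\le\pi b+\mu a+O(\Lambda\epsilon_N/\alpha).\tag{3}$$

There are at most $3N/\alpha$ values of $\mu$, and $|\mathcal U|\le5N^3/\alpha$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, (3) holds for all $\mu$ and both validation averages of every candidate are accurate to $\epsilon_N$. The same accuracy then holds for every mixture. Assume this event.

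**A good mixture exists.** Let $v$ be the least miss rate of a mixture with $\mathrm{FA}\le\alpha$. Linear programming duality gives $\lambda\ge0$ with
$$v=\min_{u\in\mathcal U}\big[\mathrm{Miss}(u)+\lambda(\mathrm{FA}(u)-\alpha)\big].$$
Taking $u\equiv0$ shows that $\lambda\le1/\alpha$. Apply (3) with a grid value $\mu\in[\pi\lambda,\pi\lambda+1/N]$, and use $a\le1+4\Lambda$. This gives
$$v\le b+(a-\alpha)_+/\alpha+O\big(\Lambda\epsilon_N/(\alpha\pi)\big).$$
Mixing a minimizer with the constant $1$ gives a mixture $u^\circ$ with $\mathrm{FA}(u^\circ)=\alpha$ and $\mathrm{Miss}(u^\circ)\le v$.

**Validation finds one.** The output $\hat u$ has $\mathrm{FA}(\hat u)\le\alpha$. The mixture $(1-2\epsilon_N/\alpha)u^\circ$ is feasible in step 3, so
$$\mathbb E_{\rm wild}\hat u\ge\mathbb E_{\rm wild}u^\circ-4\epsilon_N/\alpha.$$
Since $\mathbb E_{\rm wild}u=(1-\pi)\mathrm{FA}(u)+\pi(1-\mathrm{Miss}(u))$, we obtain $\mathrm{Miss}(\hat u)\le v+4\epsilon_N/(\alpha\pi)$. ∎

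## Appendix B. Proof of Theorem 3.1

### B.1 The Upper Bound

For $r=0$, take $u\equiv\alpha$. Otherwise let $f_j$ solve (1), and write each quadratic part as a difference of positive semidefinite forms. Below, $C_0$ denotes constants depending only on $\mathcal T$ and $\alpha$.

The scores $f_j(Wx)$ define a parameter $\theta$ of norm at most $\Lambda=C_0B^2$. For $\delta\le1$, since $p\ge r$, both couplings give
$$\mathbb E|f_j(Wx)-f_j(z)|\le C_0\delta^{1/p},\qquad\mathbb E\,\Omega_\theta\le C_0J^{-1/2}.$$
So $a$ and $b$ exceed $\alpha$ and $\beta_r$, respectively, by at most $C_0(\delta^{1/p}+J^{-1/2})$. Choose $\delta$ small and $J$ large, and apply Proposition 3.2. ∎

### B.2 Three Lemmas

**Lemma B.1 (Duality).** *$\beta_r(\mathcal T)$ is the maximum of $\sum_y\omega_y-\lambda\alpha$ over $\lambda\ge0$ and nonnegative measures $A_y^{\rm in},A_y^{\rm out}$ of common mass $\omega_y$ such that:*

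- *$A_y^{\rm in}\le\lambda\mathcal T_{\rm in}(\cdot,y)$ for each $y$, and $\sum_yA_y^{\rm out}\le\mathcal T_{\rm out}$;*
- *$A_y^{\rm in}$ and $A_y^{\rm out}$ have the same moments up to degree $r$.*

*The maximum is attained at a rational point.*

*Proof.* Write (1) with nonnegative variables $s(z)\ge f_y(z)$ and $t(z,y)\ge1-f_y(z)$. Give these constraints multipliers $A_y^{\rm out}(z)$ and $A_y^{\rm in}(z)$, and give the constraint $\mathbb Et\le\alpha$ the multiplier $\lambda$. Minimizing the Lagrangian over $s,t\ge0$ gives the first condition. Minimizing over the coefficients of $f_y$ gives the second. The program is rational, feasible and bounded, so strong duality applies. ∎

**Lemma B.2 (Matching two moments).** *Let $r=\min\{\lfloor p\rfloor,2\}$. Let $Z^0,Z^1$ be finitely supported rational random vectors with equal moments up to degree $r$. For every $\delta'>0$ there are finitely supported rational $\tilde Z^0,\tilde Z^1$, with equal means and covariances, and couplings with $\mathbb E\|\tilde Z^b-Z^b\|^p\le\delta'$.*

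*Proof.* There is nothing to do for $r=2$.

For $r=1$, let $c$ be the common mean and put $\tilde Z^b=Z^b+\kappa^{-1}\chi\,(Y^{1-b}-c)$. Here $Y^{1-b}$ is a copy of $Z^{1-b}$, $\chi$ is Bernoulli$(\kappa^2)$, and the three variables are independent. Both covariances become $\mathrm{Cov}Z^0+\mathrm{Cov}Z^1$. The cost is $O(\kappa^{2-p})$, which vanishes as the rational $\kappa$ tends to $0$.

For $r=0$, first add $\kappa^{-1}\chi\,\mathbb EZ^{1-b}$, with an independent Bernoulli$(\kappa)$ variable $\chi$. This equalizes the means at cost $O(\kappa^{1-p})$. Then apply the previous step with a smaller $\kappa$. The total cost is at most the sum of the two, because $p<1$. ∎

We use the following hardness result for Smooth Label Cover (Guruswami et al., 2016, in the form stated by Briët et al., 2017). An instance is a regular graph $(V,E)$ with maps $\phi_{e,v}:[R]\to[R']$ for $v\in e\in E$. An assignment $\ell:V\to[R]$ satisfies $e=vv'$ if $\phi_{e,v}(\ell(v))=\phi_{e,v'}(\ell(v'))$.

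**Fact.** *For all $\zeta,\gamma>0$ there are constants $R,R'$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish instances where some assignment satisfies all edges from instances where every assignment satisfies less than a $\zeta$ fraction. The instances have the following properties.*

- *For every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\phi_{e,v}(i)=\phi_{e,v}(i')$.*
- *Every fiber of every $\phi_{e,v}$ has size at most $t$.*
- *Every set of $\rho|V|$ vertices spans at least $\rho^2|E|/2$ edges.*

The next lemma is a version of the decoding argument in those papers. For $w\in\mathbb R^{V\times[R]}$, write $w_v\in\mathbb R^R$ for its block at $v$.

**Lemma B.3 (A hard subspace).** *For every $\eta\in(0,1)$ there is an $R$ such that, given a rational subspace $\mathcal F\subseteq\mathbb R^{V\times[R]}$, it is NP-hard to distinguish the following cases.*

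- *YES: some $w^*\in\mathcal F$ has a standard basis vector in every block.*
- *NO: every $w\in\mathcal F$ with $\|w\|_2^2\le|V|$ has $\|w_v\|_\infty<\eta$ for all but an $\eta$ fraction of the vertices.*

*Proof.* Apply the Fact with $\zeta=\eta^8/1024$ and $\gamma=\eta^2/(16s^2)$, where $s=32t^2/\eta^3$. Let $\mathcal F$ consist of the vectors with
$$\sum_{i:\,\phi_{e,v}(i)=j}w_{v,i}=\sum_{i:\,\phi_{e,v'}(i)=j}w_{v',i}\qquad\text{for all }e=vv'\text{ and all }j.\tag{4}$$
The indicator vector of a satisfying assignment lies in $\mathcal F$.

Conversely, suppose that $w$ violates the NO condition. By Markov's inequality, at least an $\eta/2$ fraction of the vertices have both $\|w_v\|_\infty\ge\eta$ and $\|w_v\|_2^2\le2/\eta$. Call this set $V'$. For $v\in V'$, let
$$I_v=\{i:|w_{v,i}|\ge\eta/2\},\qquad I'_v=\{i:|w_{v,i}|\ge\eta/(4t)\}.$$
Then $1\le|I_v|\le8/\eta^3$ and $|I'_v|\le s$.

Call an edge inside $V'$ *good* if, at each endpoint $v$, its map is injective on $I'_v$. By regularity and the first and third properties, the good edges form a fraction at least $\eta^2/8-\gamma s^2=\eta^2/16$ of $E$.

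Take a good edge $e=vv'$ and an index $i$ with $|w_{v,i}|\ge\eta$. Put $j=\phi_{e,v}(i)$. The other terms on the left of (4) total at most $\eta/4$ in absolute value, so both sides have absolute value at least $3\eta/4$. On the right, at most one index lies in $I'_{v'}$, and the rest total at most $\eta/4$. Hence some index in $I_{v'}$ maps to $j$.

Now draw each $\ell(v)$, for $v\in V'$, independently and uniformly from $I_v$. Each good edge is satisfied with probability at least $\eta^6/64$. So some assignment satisfies at least a $\zeta$ fraction of $E$. ∎

### B.3 The Lower Bound

Fix $\mathcal T,p,\delta,L$ and $\epsilon\in(0,1)$. We may assume $\beta_r>0$. Take an optimal solution from Lemma B.1. It has $\lambda>0$ and $\sum_y\omega_y\le1$.

For each $y$ with $\omega_y>0$, apply Lemma B.2 to the laws $A_y^{\rm in}/\omega_y$ and $A_y^{\rm out}/\omega_y$. We obtain $\tilde Z_y^{\rm in}$ and $\tilde Z_y^{\rm out}$, with a common covariance and a common mean $c_y$. Choose $\delta'$ and a rational $\sigma>0$ so that
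$$2^p\big(\delta'+\sigma^p\mathbb E\|\xi\|^p\big)\le\delta,\qquad\xi\sim\mathcal N(0,I_k).$$
Let $D$ bound all values of $\|\tilde Z_y^{\rm in}-c_y\|$ and $\|\tilde Z_y^{\rm out}-c_y\|$. Choose $\eta$ so that
$$Lk\eta+(D/\sigma)^3L\sqrt{Lk}\,\eta\le\epsilon/4.\tag{5}$$
Let $\mathcal F$ be an input to Lemma B.3 for this $\eta$, and let $\Pi$ be the orthogonal projection onto it.

**The instance.** An ID example belongs to *cell $y$*, and has label $y$, with probability $\omega_y/\lambda$. Otherwise it is an unmatched pair $(z,y)$, with masses $\mathcal T_{\rm in}(z,y)-A_y^{\rm in}(z)/\lambda$.

An outlier belongs to cell $y$ with probability $\omega_y$. Otherwise it is an unmatched point $z$, with masses $\mathcal T_{\rm out}(z)-\sum_yA_y^{\rm out}(z)$.

Each example has a vector $c\in\mathbb R^k$ and a matrix $X$ with rows $X_{v,i}\in\mathbb R^k$, indexed by $V\times[R]$.

- For an unmatched example, $c=z$ and $X=0$.
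- In cell $y$, set $c=c_y$ and draw $v\in V$ uniformly. The rows $X_{v,1},\dots,X_{v,R}$ are independent copies of $\tilde Z_y^{\rm in}-c_y$ for an ID example, or of $\tilde Z_y^{\rm out}-c_y$ for an outlier. All other rows are zero.

Let $G$ be an independent matrix of the same shape with i.i.d. $\mathcal N(0,\sigma^2/|V|)$ entries. Replace it by zero if $\|G\|_F^2>8\sigma^2Rk/\epsilon$. This happens with probability at most $\epsilon/8$. The feature vector is
$$x=\big(c,\ \Pi(X+G)\big).$$
Its norm is bounded by a constant, so a fixed rescaling, which we suppress, puts it in the unit ball. Any polynomial number of its digits can be sampled in polynomial time, up to exponentially small error in total variation.

**YES case.** Let $w^*$ select index $\ell(v)$ in block $v$. Define $W(c,Y)=c+Y^\top w^*$, which has norm $O(\sqrt d)$. Since $\Pi w^*=w^*$,
$$Wx=c+X^\top w^*+G^\top w^*.$$
In a cell, $c+X^\top w^*$ is the $\ell(v)$-th copy of $\tilde Z$. For an unmatched example it equals $z$. Before truncation, $G^\top w^*\sim\mathcal N(0,\sigma^2I_k)$, and truncation only reduces its norm. The couplings of Lemma B.2 therefore show that the instance $(p,\delta)$-realizes $\mathcal T$.

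**NO case.** Let $u$ be any $L$-narrow detector. Write $u_y^{\rm in}$ and $u_y^{\rm out}$ for its means on the two sides of cell $y$. We claim that
$$|u_y^{\rm in}-u_y^{\rm out}|\le\epsilon/2.\tag{6}$$
Undoing the truncation of $G$ changes each mean by at most $\epsilon/8$. It thus suffices to prove the bound $\epsilon/4$ for Gaussian $G$.

Within the cell, $c$ is constant. So for some measurable $\psi$ with values in $[0,1]$,
$$u(x)=\psi\Big(\sum_{v,i}U_{v,i}(X_{v,i}+G_{v,i})\Big),\qquad U_{v,i}\in\mathbb R^{L\times k}.$$
Because $\Pi$ is symmetric, each *entry vector* $(U_{v,i}[l,j])_{v,i}$ lies in $\mathcal F$.

Let $\Gamma=|V|^{-1}\sum_{v,i}U_{v,i}U_{v,i}^\top$. The claim is trivial if $\Gamma=0$. Otherwise all columns of all $U_{v,i}$ lie in the range of $\Gamma$. Change coordinates on this range and absorb the change into $\psi$. We may then assume $\Gamma=I_{L'}$ with $L'\le L$.

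The entry vectors remain in $\mathcal F$, and each now has squared norm at most $|V|$. Moreover, $\sum U_{v,i}G_{v,i}\sim\mathcal N(0,\sigma^2I_{L'})$.

Put $\Psi(a)=\mathbb E\psi(a+\sigma\xi)$, with $\xi\sim\mathcal N(0,I_{L'})$. For a unit vector $e$, differentiating the Gaussian density gives
$$|\partial_e^3\Psi|\le\sigma^{-3}\,\mathbb E\big|(e^\top\xi)^3-3e^\top\xi\big|\le\sqrt6\,\sigma^{-3}.$$

Condition on the chosen vertex $v$. In $\mathbb E\Psi(\sum_iU_{v,i}X_{v,i})$, replace the ID rows by outlier rows one at a time. At each replacement the Taylor terms of order at most two cancel, since the rows have equal means and covariances. Bounding the two remainders, the total change is at most
$$(D/\sigma)^3\sum_i\|U_{v,i}\|_F^3.$$

Apply the NO condition to the at most $Lk$ entry vectors. For all but an $Lk\eta$ fraction of the vertices, $\max_i\|U_{v,i}\|_F\le\eta\sqrt{Lk}$. On the remaining vertices the change is at most one. Also, $|V|^{-1}\sum_{v,i}\|U_{v,i}\|_F^2=L'\le L$. The average change is therefore at most the left side of (5). This proves (6).

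It follows that every $L$-narrow detector has
$$\lambda\,\mathrm{FA}(u)+\mathrm{Miss}(u)\ge\sum_y\omega_y\big(u_y^{\rm in}+1-u_y^{\rm out}\big)\ge\lambda\alpha+\beta_r-\epsilon/2.\tag{7}$$

**Deciding between the cases.** Suppose an efficient $L$-narrow learner attains $\beta_r-\epsilon$. Run it on samples from the instance, with $\pi=1$ or any other fixed rational value. Use fresh samples to estimate the left side of (7) to within $\epsilon/8$, with failure probability at most $0.01$.

In the YES case that quantity is at most $\lambda\alpha+\beta_r-\epsilon$ with probability at least $2/3$. In the NO case (7) always holds. Repeating the test decides the problem of Lemma B.3, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Corollary 4.1

For the lower bound, take a template that satisfies $\mathcal O$ with slack $2\delta_0>0$ and has $\beta_1\ge\beta_{\mathcal O}-\epsilon/2$. Every instance that $(1,\delta_0)$-realizes it satisfies $\mathcal O$ with slack $\delta_0$. Apply part 2 of Theorem 3.1.

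For the upper bound, let $W$ have slack $\delta$, which we may take rational and at most one. Choose templates $\mathcal T_i$, supported in the ball of radius $B$, that converge weakly to the ID law of $(Wx,y)$ and the outlier law of $Wx$. For large $i$ they satisfy $\mathcal O$ with slack $2\delta/3$.

Consider (1) for $\mathcal T_i$ with $r=1$, and restrict every slope to have $\ell_\infty$ norm at most $3/\delta$. The dual is as in Lemma B.1, except that equality of first moments is replaced by the penalty
$$-\frac3\delta\sum_y\Big\|\int z\,d\big(A_y^{\rm in}-A_y^{\rm out}\big)\Big\|_1.$$
The optimal value is nonnegative and $\sum_y\omega_y\le1$. So at a rational optimum, the sum of norms is at most $\delta/3$.

Translate each piece $A_y^{\rm out}$ of the outlier law so that its mean equals that of $A_y^{\rm in}$. This moves outliers by at most $\delta/3$ on average, so the new template still satisfies $\mathcal O$ with positive slack. The translated solution is feasible in Lemma B.1 for the new template, and its value is no smaller. Hence the restricted program for $\mathcal T_i$ has value at most $\beta_{\mathcal O}$.

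Let $H=3\sqrt kB/\delta$. Clipping the intercepts to $[-H,H+1]$ increases neither expectation in (1), so the optimal solutions lie in a compact set. Compose a subsequential limit with $W$. This gives a parameter of norm $O(\sqrt{Kk}\,B/\delta)$ with $a\le\alpha$ and $b\le\beta_{\mathcal O}$. Apply Proposition 3.2. ∎

### C.2 Proof of Corollary 4.2

For a large integer $M$, put all ID mass at $(M,0)$, with label $1$. Put the outliers at $(M,0)+t(1,1)$, where $t=-2M$ with probability $1-1/M$ and $t=2M(M-1)$ otherwise. All three expected losses vanish as $M\to\infty$.

The two laws have the same mean. Lemma B.1 with $\lambda=\omega_1=1$ gives $\beta_1\ge1-\alpha$. For every template, $\beta_1\le\beta_0=1-\alpha$. ∎

### C.3 Proof of Theorem 4.3

**Part 1.** Since $\max_jz_j\le S(z)$ and $z_y=S(z)-\mathrm{CE}(z,y)$, the scores $Wx/g$ have
$$\mathbb E\ell_{\rm out}\le\delta/g,\qquad\mathbb E\ell_{\rm in}\le(\tau+\delta)/g.$$
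The constant scores $f_j\equiv1$ have losses $1$ and $0$. Mix these two parameters with weights $s$ and $1-s$. By convexity,
$$b\le1-s+\delta/g,\qquad a\le\alpha+\delta/g.$$
The mixed parameter has norm at most $\sqrt K(B/g+1)$. Apply Proposition 3.2.

For the lower bounds we may assume $s=\alpha g/\tau<1$. Fix a positive rational $\rho<\tau/g$ with $\alpha/\rho\le s+\epsilon/2$.

**Part 2.** For a large integer $M$, let $z_1=(g,-M)$ and $z_2=(g-gM,\ g)$. Give them label $1$ and ID masses $1-\rho/M$ and $\rho/M$. Put all outliers at
$$z_3=(1-1/M)z_1+z_2/M=(0,\ 1-M+g/M).$$
Then $S(z_1),S(z_2)\ge g$. As $M\to\infty$, $S(z_3)\to0$ and the expected cross-entropy tends to $\rho g<\tau$. So for large $M$ this template meets the separability requirements with positive slack.

In Lemma B.1, take $\lambda=1/\rho$ and $A_1^{\rm out}=\mathcal T_{\rm out}$, and let $A_1^{\rm in}$ have masses $1-1/M$ and $1/M$ at $z_1$ and $z_2$. This gives
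$$\beta_1\ge1-\alpha/\rho\ge1-s-\epsilon/2.$$
The three losses are Lipschitz, so Corollary 4.1 applies.

**Part 3.** We use decisional LWE with polynomial modulus (Regev, 2009).

**Assumption C.1.** In dimension $h$, there are a polynomially bounded modulus $q\ge h$ and an integer error law supported on $[-q/h,q/h]$ with the following property. For a uniform secret $\mathbf s\in\mathbb Z_q^h$, polynomially many samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$, with $\mathbf a$ uniform, cannot be distinguished from uniform samples in polynomial time with constant advantage.

Represent residues in $\{0,\dots,q-1\}$. For a sample $(\mathbf a,b)$, put $t=(b-\langle\mathbf a,\mathbf s\rangle)/q$, computed over the reals. Then $t$ is within $1/h$ of an integer $j$ with $|j|\le hq+1$.

A *shifted* sample adds $\lfloor q/2\rfloor$ to $b$ modulo $q$. For large $h$, its value of $t$ is at distance at least $1/4$ from every integer.

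The classes are the integers $|j|\le hq+1$ and one extra class $\star$. Features have two blocks, and are scaled by a common polynomial factor to lie in the unit ball.

- With probability $\rho$, an ID example is an LWE sample with label $\star$. Its first block lists the monomials of degree at most two in $(\mathbf a,b)/q$. Its second block is zero.
- Otherwise an ID example has a uniform label. Its first block is zero, and its second block is the indicator vector of the label.
- An outlier is a shifted sample, encoded as in the first case.

On the second type of example, let the head give the true class logit $g$ and all others $-h$. Then $S\ge g$ and the cross-entropy is $o(1)$. On the other two types, let
$$z_\star=-1/h,\qquad z_j=\log(e^g-1)+h^{-1/2}-h(t-j)^2.$$
This defines a linear head of polynomial norm.

On an unshifted sample, keeping only $\star$ and the nearest integer gives, for large $h$,
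$$e^{S}\ge e^{-1/h}\big(1+(e^g-1)e^{h^{-1/2}}\big)\ge e^g.$$
All other logits are at most $O(1)-h/4$. So $S=g+o(1)$, and the cross-entropy is $g+o(1)$. On a shifted sample,
$$e^S\le e^{-1/h}+O(Ke^{-h/16})\le1.$$
The total cross-entropy is $\rho g+o(1)<\tau$. The instance is therefore $(g,\tau,0)$-separable for large $h$.

All of these data can be generated from LWE samples without the secret. Suppose a learner outputs $u$ with $\mathrm{FA}(u)\le\alpha$ and $\mathrm{Miss}(u)\le1-s-\epsilon$. The mean of $u$ is then at most $\alpha/\rho\le s+\epsilon/2$ on fresh unshifted samples, and at least $s+\epsilon$ on fresh shifted samples. If the samples are uniform, the two means are equal for every $u$. Estimating their difference contradicts Assumption C.1. ∎

### C.4 Learners That Ignore the Labels

Take the one-class template whose ID law is uniform on $(g,-M)$ and $(-M,g)$, with all outliers at the midpoint. The means agree, so $\beta_1=1-\alpha$.

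In any instance that $(1,\delta')$-realizes this template, label an ID example $1$ or $2$ according to the point with which it is coupled. For any $\tau,\delta>0$, the labeled instance is $(g,\tau,\delta)$-separable once $M$ is large and $\delta'$ is small.

A learner that ignores these labels is a learner for the one-class template. Part 2 of Theorem 3.1 shows that, if it is efficient and narrow, it cannot attain miss rate $1-\alpha-\epsilon$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
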